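# The Price of Coordination in Targeted Brute-Force Attacks: A Sharp Communication Bound for Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attackers who hold noisy copies of a password guess it much faster when they pool their copies. Pooling takes communication, and we ask how much.

We consider $m$ agents who observe an i.i.d. password of length $n$ through independent uses of a finite channel with positive entries and distinct rows. They may broadcast $nR$ nats in total, in the worst case, over any number of rounds. We prove that the number of guesses $G$ made by the fastest agent satisfies
$$\log \mathbb E[G^\rho]\ \ge\ c\,n\,e^{-mS(R/m)/(1+\rho)}-O(\log 2mn)$$
for all $n,m,R$ and each $\rho>0$, where $S$ is a single-letter function. A three-round protocol shows that this bound and the centralized bound together give the exact rate at which the guesswork exponent decays as $m\to\infty$, at every rate per agent. For polynomially many agents we obtain a sharp threshold, at $(1+\rho)\,n\log n/S'(0)$ nats, between stretched-exponential and bounded guessing moments. For uniform bits on a binary symmetric channel, agents who do not interact need strictly more communication, by a factor that is unbounded as the noise vanishes.

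## I. Introduction

A password that is reused with small changes leaves a noisy copy of itself in every breached database. Suppose Alice draws a password $\mathbf X=(X_1,\dots,X_n)$, and each of $m$ agents obtains one such copy. Each agent tests candidates until one of them succeeds. The effort is measured by the exponential growth in $n$ of a moment of the number of guesses.

Salamatian, Huleihel, Beirami, Cohen and Médard [1] compared two ways of running this attack. Decentralized agents never communicate, whereas centralized agents share everything. On a binary symmetric channel (BSC), the centralized exponent tends to zero as $m$ grows, while the decentralized one stays bounded away from zero. The same happens on a binary erasure channel (BEC).

In this paper we study the attacks between these two extremes. The agents may hold any conversation of limited length, and then each guesses using the conversation and its own copy. We show how far the communication of the centralized attack can be reduced, and what is lost when it is reduced further.

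**Related Work:** Guesswork goes back to Massey [2] and Arıkan [3]. Merhav and Cohen [4] treat agents who guess without coordination. Graczyk, Lapidoth, Merhav and Pfister [5] find the guessing exponent when one helper sends one compressed message, and Weinberger and Shayevitz [6] study a one-bit message.

The closest results for many agents concern estimation. In the CEO problem of Berger, Zhang and Viswanathan [7], the agents do not interact, and the frequency of errors decays exponentially in the total rate. Braverman et al. [8] allow interaction and give lower bounds, up to constant factors, for tests with constant error probability. Guessing moments are governed by exponentially rare events, and these results do not yield the factor $1/(1+\rho)$ above.

We borrow several ideas. The trade-off between divergence and mutual information that defines $S$ appears, for two hypotheses, in İnan et al. [9]. Our protocol first estimates and then confirms, as in Chernoff [10] and Yamamoto and Itoh [11], and it uses the channel simulation of Bennett et al. [12]. The lower bound uses the product structure of transcripts, as in [8], and a letter-by-letter coupling in the manner of Marton [13]. Lemma 1 is a Rényi counterpart of results on Shannon entropy in [14], [15].

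**Main Contributions:** For channels with positive entries and distinct rows, we prove a finite-length lower bound on every interactive attack (Theorem 1) and give a three-round attack (Theorem 2). At $r$ nats per letter per agent, they show that the guesswork exponent is
$$\exp\Big(-m\min\Big\{\theta_\rho,\frac{S(r)}{1+\rho}\Big\}+o(m)\Big),$$
where $\theta_\rho$ is the centralized rate of decay (Corollary 1). They also give the sharp $n\log n$ threshold (Corollary 2). Theorem 3 specializes to the BSC and shows that interaction is needed to reach this threshold. The matching statements are asymptotic in the number of agents; we do not determine the exponent at fixed $m$.

## II. Notation and Background

Alphabets are finite and logarithms are natural. Strings of length $n$ are set in bold. For a law $\mu$ and a channel $V$, we write $\mu V$ for the output law and $I(\mu,V)$ for the mutual information. We fix $\rho>0$ and put
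$$\alpha=\frac1{1+\rho},\qquad \|p\|_\alpha=\Big(\sum_xp(x)^\alpha\Big)^{1/\alpha},\qquad \psi(\lambda)=\lambda-1-\log\lambda .$$

The password $\mathbf X$ is i.i.d. with law $P$ on an alphabet $\mathcal X$ of size $q\ge2$. Given $\mathbf X$, the observations $\mathbf Y_1,\dots,\mathbf Y_m\in\mathcal Y^n$ are independent outputs of a memoryless channel $W$ with rows $W_x$. Except in the toy example, we assume
$$p_0=\min_xP(x)>0,\qquad \omega=\min_{x,y}W_x(y)>0,\qquad D_{\min}=\min_{x\ne x'}D(W_x\|W_{x'})>0.$$
The letters $c,C$ denote positive constants that depend only on $P,W,\rho$ and may change from line to line.

**Guesswork with side-information:** A guessing function gives the position of each string in a list. Let $G^*(\cdot|\mathbf z)$ list the strings by decreasing posterior probability. For i.i.d. pairs $(X_j,Z_j)$, Arıkan [3] proved
$$(1+n\log q)^{-\rho}A^n\le\mathbb E\,G^*(\mathbf X|\mathbf Z)^\rho\le A^n,\qquad A=\mathbb E\|P_{X|Z}\|_\alpha. \tag{1}$$
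Every guessing function $G(\cdot|T)$ also satisfies, under any joint law,
$$\mathbb E\log G(\mathbf X|T)\ge H(\mathbf X|T)-\log(1+n\log q). \tag{2}$$
This is Gibbs' inequality, since $\sum_{\mathbf x}1/G(\mathbf x|T)\le1+n\log q$.

## III. Partially Coordinated Brute-Force Attack

The agents write on a public board. Its contents determine who writes next and when the conversation ends. Each message is a function of the board and of the writer's observation. A protocol has *total rate* $R$ if its transcript $\Pi$ takes at most $e^{nR}$ values. By induction over the messages, the observations that produce a given transcript $\pi$ form a product set $A_1^\pi\times\dots\times A_m^\pi$.

Agent $i$ then uses a guessing function $G_i(\cdot|\mathbf Y_i,\Pi)$. We define
$$G=\min_iG_i(\mathbf X|\mathbf Y_i,\Pi),\qquad L_\rho(n,m,R)=\min\log\mathbb E[G^\rho],$$
where the second minimum is over all protocols of total rate $R$ and all guessing functions. The guesswork exponent is
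$$E_\rho(m,R)=\limsup_{n\to\infty}\frac1nL_\rho(n,m,R).$$
Both quantities are nonincreasing in $m$ and $R$.

The case $R=0$ is the decentralized attack with lists planned in advance [1, Remark 1]. The case $R\ge m\log|\mathcal Y|$ is the centralized attack, whose exponent, by (1), is
$$E^{(c)}_\rho(m)=\log\mathbb E\|P_{X|Y_1,\dots,Y_m}\|_\alpha .$$
Interleaving $m$ lists costs a factor of at most $m$, so for every $R$,
$$E_\rho(m,R)\ge E_\rho^{(c)}(m). \tag{3}$$

*Remark 1.* Random coins do not help, because they can be fixed at their best value. Talking between guesses does not help either. Every answer before the last is "no", so such a conversation can be held in advance.

**Toy Example:** For uniform bits on a BEC with erasure probability below one, coordination is cheap. At each position, the agents write their letters in turn until one is not erased or all have written. The number of letters written is dominated by a sum of $n$ independent geometric variables. For some integer $b$ that does not depend on $n$ or $m$, it therefore exceeds $bn$ with probability at most $2^{-\rho n}$. In that event the agents stop after $bn$ letters and guess arbitrarily, which adds at most $1$ to the centralized moment. Hence $E_\rho(m,b\log3)=E_\rho^{(c)}(m)$ for every $m$. We shall see that on the BSC the total rate must instead grow linearly in $m$.

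### A. Centralized Mechanism

We first find how fast the centralized exponent decays. Let
$$\theta_\rho=\min\big\{(1-\alpha)D(\nu\|W_x)+\alpha D(\nu\|W_{x'})\big\},$$
where the minimum is over $x\ne x'$ and laws $\nu$ on $\mathcal Y$ with $D(\nu\|W_x)\le D(\nu\|W_{x'})$.

**Lemma 1.** *As $m\to\infty$, $E_\rho^{(c)}(m)=e^{-m\theta_\rho+o(m)}$. Moreover, $0<\theta_\rho<\alpha D_{\min}$.*

*Proof.* If a probability vector $p$ has second largest entry $p_{(2)}$, then
$$(1-2^{\alpha-1})p_{(2)}^\alpha\le\sum_xp(x)^\alpha-1\le q\,p_{(2)}^\alpha.$$
Thus $\|p\|_\alpha-1$ is within constant factors of $p_{(2)}^\alpha$.

Suppose $(Y_1,\dots,Y_m)$ has type $\nu$, and let $d_1\le d_2$ be the two smallest of the numbers $D(\nu\|W_x)$. Up to polynomial factors, this type has probability $e^{-md_1}$, and the second largest posterior probability is $e^{-m(d_2-d_1)}$. Summing over types gives the first claim.

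The minimum is positive because the rows are distinct. Finally, take a pair attaining $D_{\min}$ and let $\nu=(1-z)W_x+zW_{x'}$. For small $z>0$ this law is feasible, and it gives a value of at most $\alpha(1-z)D_{\min}+O(z^2)$. ∎

### B. Rate-Limited Mechanism

A *test family* $\mathcal V=(V_x)_{x\in\mathcal X}$ consists of channels from $\mathcal Y$ to arbitrary finite alphabets. An agent will use $V_x$ to help confirm that a letter is $x$. Define
$$I(\mathcal V)=\sum_xP(x)I(W_x,V_x),\qquad D_{xx'}(\mathcal V)=D(W_xV_x\|W_{x'}V_x),$$
$$S(r)=\sup_{\mathcal V:\,I(\mathcal V)\le r}\ \min_{x\neq x'}D_{xx'}(\mathcal V).$$
By Lemma 2 in the Appendix, $S$ is concave and continuous, with $S(r)\le Cr$ and $S(r)=D_{\min}$ for $r\ge H(Y|X)$. Hence
$$\kappa:=S'(0)=\sup_{r>0}S(r)/r$$
is positive and finite. Our main result is the following.

**Theorem 1.** *There is $c=c(P,W,\rho)>0$ such that, for all $n,m\ge1$ and $R\ge0$,*
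$$L_\rho(n,m,R)\ge c\,n\exp\Big(-\frac{mS(R/m)}{1+\rho}\Big)-(1+2\rho)\log m-\rho\log(1+n\log q).$$

The proof makes the conversation follow a decoy, which differs from the password in a fraction $f$ of its letters. Changing all the observations to match the decoy would cost a divergence of order $nfm$. We change them only as much as the transcript requires, at a cost of about $nf\,mS(R/m)$. In return we gain about $(1+\rho)nf\log(1/f)$.

*Proof.* Fix a protocol and guessing functions. We may assume $R\le m\log|\mathcal Y|$, since neither side changes beyond that value. Put $r=R/m$ and $t=mS(r)$. Concavity gives $R\le Ct$. By Lemma 2(d), there is a probability vector $(a_{xx'})_{x\ne x'}$ such that
$$m\sum_{x\ne x'}a_{xx'}D_{xx'}(\mathcal V)\le t\quad\text{whenever }I(\mathcal V)\le r. \tag{4}$$

For $0<f\le p_0\omega^2/2$, define a channel $N$ on $\mathcal X$ by $N(x'|x)=fa_{xx'}/P(x)$ for $x'\neq x$, with the remaining mass on $x$. Thus $N(x|x)\ge1-f/p_0$. Put
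$$\mu_x=\sum_{x'}N(x'|x)W_{x'},\qquad B_x(x'|y)=\frac{N(x'|x)W_{x'}(y)}{\mu_x(y)}.$$
For each law $\nu$ on $\mathcal Y$, Lemma 3 provides a modification $B_x^\nu$ of $B_x$ satisfying
$$\sum_y\nu(y)B^\nu_x(x'|y)=N(x'|x). \tag{5}$$

*Step 1: an auxiliary law $Q$.* Draw a decoy $\tilde{\mathbf X}\sim P^n$. Given $\tilde{\mathbf x}$, write $\mu_{\tilde{\mathbf x}}=\bigotimes_j\mu_{\tilde x_j}$, and draw $\Pi$ with law
$$Q(\pi|\tilde{\mathbf x})=\prod_i\mu_{\tilde{\mathbf x}}(A_i^\pi).$$
This is the law of the transcript on independent inputs with law $\mu_{\tilde{\mathbf x}}$. Independently, given $\tilde{\mathbf x}$, draw $\mathbf X\sim N^n(\cdot|\tilde{\mathbf x})$.

Given $(\tilde{\mathbf x},\pi)$, let $\nu_i=\mu_{\tilde{\mathbf x}}(\cdot|A_i^\pi)$. Let $\nu_{ij}$ be the law of the $j$th letter under $\nu_i$, given the preceding letters. Define a joint law
$$\Gamma_i(\mathbf x,\mathbf y)=\prod_{j=1}^n\nu_{ij}(y_j)\,B^{\nu_{ij}}_{\tilde x_j}(x_j|y_j).$$
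Its $\mathbf y$-marginal is $\nu_i$. Summing over $y_n,y_{n-1},\dots,y_1$ in that order, and using (5), shows that its $\mathbf x$-marginal is $N^n(\cdot|\tilde{\mathbf x})$.

Finally, draw $\mathbf Y_i\sim\Gamma_i(\cdot|\mathbf X)$, independently over $i$. Then $(\mathbf X,\mathbf Y_i)$ has law $\Gamma_i$ given $(\tilde{\mathbf X},\Pi)$. Also $\mathbf Y_i\in A_i^\Pi$, so $\Pi$ is the transcript produced by $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_m)$. The factors $\mu_{\tilde{\mathbf x}}(A_i^\pi)$ cancel, leaving
$$Q(\mathbf y|\mathbf x,\tilde{\mathbf x})=\prod_{i,j}W_{x_j}(y_{ij})\,\frac{B^{\nu_{ij}}_{\tilde x_j}(x_j|y_{ij})}{B_{\tilde x_j}(x_j|y_{ij})}. \tag{6}$$
In the rest of the proof, information quantities refer to $Q$, and $\mathbb P$ denotes the true law of $(\mathbf X,\mathbf Y)$.

*Step 2: the cost of $Q$.* We claim that
$$\Delta:=\mathbb E_Q\log\frac{Q(\mathbf Y|\mathbf X,\tilde{\mathbf X})}{\mathbb P(\mathbf Y|\mathbf X)}\le nf\,(t+CfR). \tag{7}$$

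Let $U_{ij}$ consist of $\Pi$, the first $j-1$ letters of $\mathbf Y_i$, and all letters of $\tilde{\mathbf X}$ except the $j$th. Define
$$V_x^{ij}(u|y)=Q(U_{ij}=u\mid\tilde X_j=x,\ Y_{ij}=y).$$
Given $\tilde X_j=x$, the letter $Y_{ij}$ has law $\mu_x$, and its posterior given $U_{ij}$ is $\nu_{ij}$. Let $V_x$ choose $(i,j)$ uniformly and output it together with the output of $V_x^{ij}$. The chain rule for divergence gives
$$nm\sum_xP(x)I(\mu_x,V_x)=\sum_i\mathbb E_Q D(\nu_i\|\mu_{\tilde{\mathbf X}})=H(\Pi|\tilde{\mathbf X})\le nR. \tag{8}$$
By (6), Lemma 3, Lemma 2(a) and (8),
$$\Delta\le nmf\sum_{x\ne x'}a_{xx'}D(\mu_xV_x\|W_{x'}V_x)+Cf^2nR.$$
Convexity of divergence, Lemma 2(b) and (8) give
$$D(\mu_xV_x\|W_{x'}V_x)\le N(x|x)D_{xx'}(\mathcal V)+Cfr.$$

Let $V_x'$ be $V_x$ followed by an erasure with probability $1-N(x|x)$. Then $D_{xx'}(\mathcal V')=N(x|x)D_{xx'}(\mathcal V)$. By concavity of mutual information in the input law,
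$$I(W_x,V'_x)=N(x|x)I(W_x,V_x)\le I(\mu_x,V_x).$$
Thus $I(\mathcal V')\le r$, and applying (4) to $\mathcal V'$ proves (7).

*Step 3: what the winner knows.* Let $J$ be the least index of an agent attaining $G$, and put $T=(\Pi,J,\mathbf Y_J)$. This is a function of $(\mathbf X,\mathbf Y)$, and $G$ is the position of $\mathbf X$ in a list determined by $T$. Dropping the event $J=i$ gives
$$Q\big(T=(\pi,i,\mathbf y)\mid\mathbf x,\tilde{\mathbf x}\big)\le Q(\pi|\tilde{\mathbf x})\,\nu_i(\mathbf y)\prod_j\frac{B^{\nu_{ij}}_{\tilde x_j}(x_j|y_j)}{N(x_j|\tilde x_j)}.$$
A factor in the product is at most $\omega^{-2}$ if $x_j\ne\tilde x_j$, by Lemma 3, and at most $(1-f/p_0)^{-1}$ otherwise. The expected number of disagreements is $nf$. Mutual information is at most the average divergence from any reference law. Using the reference law $m^{-1}Q(\pi|\tilde{\mathbf x})\nu_i(\mathbf y)$, we obtain
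$$I(\mathbf X;T|\tilde{\mathbf X})\le\log m+Cnf. \tag{9}$$

*Step 4: change of measure.* Since $PN(x)\le P(x)+f$, we have $D(PN\|P)\le f/p_0$. Therefore
$$D(Q_{\mathbf{XY}}\|\mathbb P)=nD(PN\|P)+\Delta-I(\tilde{\mathbf X};\mathbf Y|\mathbf X)\le Cnf+\Delta-I(\tilde{\mathbf X};T|\mathbf X).$$
Jensen's inequality gives $\log\mathbb E_{\mathbb P}G^\rho\ge\rho\,\mathbb E_Q\log G-D(Q_{\mathbf{XY}}\|\mathbb P)$. With (2), this yields
$$\log\mathbb E_{\mathbb P}G^\rho\ge\rho H(\mathbf X|T)+I(\tilde{\mathbf X};T|\mathbf X)-\Delta-Cnf-\rho\log(1+n\log q).$$

The off-diagonal probabilities of a single pair $(\tilde X,X)$ sum to $f$, and all its marginal probabilities are at least $p_0/2$. So both $H(X|\tilde X)$ and $H(\tilde X|X)$ are at least $f\log(p_0/(2f))$. Lemma 4, (7) and (9) now give
$$\log\mathbb E_{\mathbb P}G^\rho\ge nf\Big[(1+\rho)\log\frac1f-t-C-CfR\Big]-(1+2\rho)\log m-\rho\log(1+n\log q).$$
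Take $f=f_0e^{-\alpha t}$ with $f_0\le p_0\omega^2/2$. Then $fR\le Cte^{-\alpha t}\le C$. The bracket is at least $(1+\rho)\log(1/f_0)-C$, which exceeds $1$ for a small enough constant $f_0$. ∎

We next show that (3) and Theorem 1 are the only obstacles when $m$ is large. Put
$$\Theta_\rho(r)=\min\Big\{\theta_\rho,\ \frac{S(r)}{1+\rho}\Big\}.$$

**Theorem 2.** *For all $r,\zeta>0$ there are $m_0,n_0,\gamma>0$ such that, whenever $n\ge n_0$ and $m_0\le m\le e^{\gamma n}$,*
$$L_\rho(n,m,rm)\le n\,e^{-m(\Theta_\rho(r)-\zeta)}+e^{-\gamma n}.$$
*Three rounds of simultaneous messages suffice.*

*Proof.* Choose $s>0$ with $S(r)-\zeta/2<s<S(r)$. By continuity of $S$, some test family has $I(\mathcal V)<r$ and all $D_{xx'}(\mathcal V)>s$. Put $\eta=(r-I(\mathcal V))/5$, $k=\lceil\sqrt m\rceil$ and $\sigma_x=W_xV_x$. Delete unused outputs, so that each $\sigma_x$ is positive on the output alphabet of $V_x$.

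*Step 1: one letter.* Reveal $Y_1,\dots,Y_k$, and let $\hat X$ be their maximum a posteriori estimate of $X$. For $i>k$, reveal independent outputs $U_i\sim V_{\hat X}(\cdot|Y_i)$. Call the letter *confirmed* if
$$\sum_{i>k}\log\frac{\sigma_{\hat X}(U_i)}{W_{x'}V_{\hat X}(U_i)}\ge ms\qquad\text{for all }x'\neq\hat X.$$
If it is not confirmed, reveal all of $Y_1,\dots,Y_m$. Let $Z$ be everything revealed.

As $m\to\infty$, we have $\Pr(\hat X\ne X)\to0$. By the law of large numbers, the letter is confirmed with probability tending to one.

For a confirmed letter, Bayes' rule gives $P_{X|Z}(x')\le e^{-ms}$ for all $x'\ne\hat X$. For an unconfirmed letter, $P_{X|Z}=P_{X|Y_1,\dots,Y_m}$. Since $\|p\|_\alpha\ge1$ for every probability vector, $A=\mathbb E\|P_{X|Z}\|_\alpha$ satisfies
$$A-1\le Ce^{-\alpha ms}+\big(e^{E_\rho^{(c)}(m)}-1\big)\le e^{-m(\Theta_\rho(r)-\zeta)} \tag{10}$$
for large $m$, by Lemma 1.

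*Step 2: the protocol.* We run this experiment at all $n$ positions. In the first round, $k$ agents write their observations, which determine $\hat{\mathbf X}$.

In the second round, agent $i>k$ privately draws $\mathbf U_i'$ from $\bigotimes_jV_{\hat X_j}(\cdot|Y_{ij})$. Let $\tau_i$ be the joint type of $(\hat{\mathbf X},\mathbf Y_i,\mathbf U_i')$. Public coins supply, for each agent, an infinite list of independent strings with law $\bigotimes_j\sigma_{\hat X_j}$. The agent writes the index of the first string $\mathbf U_i$ that has the same joint type with $(\hat{\mathbf X},\mathbf Y_i)$. Given this type, both $\mathbf U_i$ and $\mathbf U_i'$ are uniform on the same conditional type class. The simulation is therefore exact.

In the third round, everyone writes their letters at the unconfirmed positions. The agents then use $G^*(\cdot|\mathbf Z)$.

We abort if an index exceeds $e^{n(I(\mathcal V)+2\eta)}$, in which case its owner writes an overflow symbol. We also abort if more than $\eta n/\log|\mathcal Y|$ positions are unconfirmed. After an abort the agents use $G^*(\cdot|\mathbf Y_1,\dots,\mathbf Y_k)$. For every value of the coins, and for large $m$ and $n$, the number of transcripts is at most
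$$|\mathcal Y|^{nk}\big(e^{n(I(\mathcal V)+2\eta)}+1\big)^me^{\eta nm}\le e^{nmr}.$$

*Step 3: aborts.* By the size estimate for conditional type classes, a listed string has the required type with probability at least $(n+1)^{-d}e^{-nF(\tau_i)}$. Here $d$ depends only on the alphabets, and
$$F(\tau)=-H_\tau(U|\hat X,Y)-\mathbb E_\tau\log\sigma_{\hat X}(U).$$
The function $F$ is continuous, and it equals $I(\mathcal V)$ at $\tau^*(x,y,u)=P(x)W_x(y)V_x(u|y)$.

Each $\tau_i$ is the empirical law of $n$ i.i.d. triples, whose law tends to $\tau^*$ as $m\to\infty$. By Hoeffding's inequality, $\Pr(F(\tau_i)>I(\mathcal V)+\eta)$ is exponentially small in $n$, uniformly over large $m$. Outside this event, an overflow has doubly exponentially small probability. Hoeffding's inequality bounds the number of unconfirmed positions in the same way. Hence there is $\gamma>0$, independent of $m$ and $n$, such that
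$$\Pr(\text{abort})\le me^{-4\gamma n}\le e^{-3\gamma n}$$
for $n\ge n_0$ and $m_0\le m\le e^{\gamma n}$.

By Lemma 1, we may enlarge $m_0$ so that $E^{(c)}_{2\rho}(k)\le\gamma$. Then (1) and the Cauchy–Schwarz inequality give
$$\mathbb E[G^\rho]\le A^n+\big(e^{\gamma n}e^{-3\gamma n}\big)^{1/2}=A^n+e^{-\gamma n}.$$
The logarithm of the right side is at most $n(A-1)+e^{-\gamma n}$. Apply (10) and fix the coins. ∎

**Corollary 1.** *For every $r>0$,*
$$\lim_{m\to\infty}-\frac1m\log E_\rho(m,rm)=\Theta_\rho(r).$$
*The centralized rate of decay is attained if and only if $r\ge r_\rho^*$, where*
$$r_\rho^*=\min\{r:S(r)=(1+\rho)\theta_\rho\}\in\big(0,H(Y|X)\big).$$

*Proof.* Combine (3), Lemma 1 and the two theorems. The location of $r_\rho^*$ follows from $0<(1+\rho)\theta_\rho<D_{\min}$ and the continuity of $S$. ∎

When agents are plentiful, only the slope $\kappa$ matters.

**Corollary 2.** *We have*
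$$\lim_{R\to\infty}-\frac1R\log\inf_mE_\rho(m,R)=\frac\kappa{1+\rho}.$$
*Moreover, let $b^*=(1+\rho)/\kappa$, and suppose $m_n/\log n\to\infty$ and $m_n\le n^{O(1)}$. With $m_n$ agents and a budget of $b\,n\log n$ nats, the least moment $\mathbb E[G^\rho]$ is*
$$\exp\big(n^{1-b/b^*+o(1)}\big)\quad\text{if }0<b<b^*,\qquad\qquad 1+o(1)\quad\text{if }b>b^*.$$

*Proof.* The lower bounds follow from Theorem 1 and $mS(R/m)\le\kappa R$. For the upper bounds, fix $0<r<r_\rho^*$ and apply Theorem 2 to $\lfloor R/r\rfloor$ agents, with $R=b\log n$ in the second statement. Then let $\zeta\to0$ and $r\to0$, in that order, using $S(r)/r\to\kappa$. ∎

We now turn to the BSC. Call a protocol *non-interactive* if each agent writes one message that depends only on its own observation. Below, $h$ is the binary entropy and $D(s\|\delta)$ is the binary divergence.

**Theorem 3.** *Let the password consist of uniform bits, and let $W=\mathrm{BSC}(\delta)$ with $0<\delta<1/2$. Put $\beta=\frac{1-2\delta}{\delta(1-\delta)}$ and $K=\frac{(1-2\delta)^2}{\delta(1-\delta)}$.*

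*(a) The slope is*
$$\kappa=\sup_{s\in[0,1]\setminus\{\delta\}}\frac{\psi(1+\beta(s-\delta))}{D(s\|\delta)}.$$
*It satisfies $\kappa>K$, and $\kappa/K\ge(1-o(1))\log(1/\delta)$ as $\delta\to0$.*

*(b) Non-interactive protocols obey Theorem 1 with $KR$ in place of $mS(R/m)$.*

*(c) As $\delta\to1/2$, the critical rate $r_1^*$ tends to $\log2-h\big(\frac{1-2^{-1/2}}2\big)$, which is about $0.399$ bits.*

In the setting of Corollary 2, non-interactive agents therefore need at least $\kappa/K-o(1)$ times as much communication to keep the moment bounded.

*Proof.* (a) Let $s_U$ be the posterior probability that $Y=1$ when $Y\sim W_0$ is sent through $V_0$. Lemma 2(a) gives
$$D_{01}=\mathbb E\,\psi(1+\beta(s_U-\delta)),\qquad I(W_0,V_0)=\mathbb E\,D(s_U\|\delta). \tag{11}$$
Together with the mirror-image identities for $V_1$, this bounds $\kappa$ by the supremum.

Conversely, for small $p>0$, let $s_U$ equal $s$ with probability $p$ and $(\delta-ps)/(1-p)$ otherwise. These posteriors average to $\delta$, so they come from a channel $V_0$. Let $V_1$ be its mirror image. The second posterior contributes $O(p^2)$ to each quantity in (11). Letting $p\to0$ proves the formula.

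At $s=\delta+z$ the ratio is $K(1-\beta z/3+O(z^2))$, so $\kappa>K$. Taking $s=0$ gives the estimate as $\delta\to0$.

(b) In the proof of Theorem 1, take $a_{01}=a_{10}=1/2$ and $t=KR$. Replace $\Pi$ in $U_{ij}$ by the message of agent $i$. The posteriors $\nu_{ij}$ are unchanged, and $V_x^{ij}$ no longer depends on $x$. Thus $V_0'=V_1'$, and (4) is needed only for families with $V_0=V_1=V$. It suffices to prove
$$D_{01}+D_{10}\le K\big(I(W_0,V)+I(W_1,V)\big). \tag{12}$$

Let $v_s=(1-s)V(\cdot|0)+sV(\cdot|1)$. The function
$$\Phi(s)=-\frac{d^2}{ds^2}H(v_s)=\sum_u\frac{(v_1(u)-v_0(u))^2}{v_s(u)}$$
is convex on $(0,1)$. Integration gives
$$D_{01}+D_{10}=(1-2\delta)\int_\delta^{1-\delta}\Phi(s)\,ds,$$
$$I(W_0,V)+I(W_1,V)=\int_0^1\min\{s,\delta,1-s\}\,\Phi(s)\,ds.$$
Let $\bar\Phi$ be the mean of $\Phi$ on $[\delta,1-\delta]$. The first expression equals $(1-2\delta)^2\bar\Phi$. By convexity, $(\Phi(s)+\Phi(1-s))/2\ge\bar\Phi$ outside that interval. The second expression is therefore at least $\delta(1-\delta)\bar\Phi$, which proves (12).

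(c) Here $2\theta_1=-\log(4\delta(1-\delta))\sim\beta^2/16$. The function
$$\phi(z)=\log2-h\Big(\frac{1-\sqrt z}2\Big)=\sum_{l\ge1}\frac{z^l}{2l(2l-1)}$$
is increasing and convex on $[0,1]$. Uniformly over $V_0$, (11) gives
$$\frac{8D_{01}}{\beta^2}=\mathbb E(2s_U-1)^2+o(1),\qquad I(W_0,V_0)=\mathbb E\,\phi\big((2s_U-1)^2\big)+o(1),$$
and likewise for $V_1$. Hence $8S(r)/\beta^2\to\phi^{-1}(r)$ for $0<r<\log2$: Jensen's inequality gives the upper bound, and binary symmetric test channels give the lower bound. It follows that $r_1^*\to\phi(1/2)$. ∎

## Appendix: Additional Lemmas

The first lemma collects the properties of test channels.

**Lemma 2.** *Let $\mu$ be a mixture of the rows of $W$. For a law $\nu$ on $\mathcal Y$, put $\lambda_x(\nu)=\sum_y\nu(y)W_x(y)/\mu(y)$. Let $U$ be the output of a channel $V$ with input law $\mu$, and let $\nu_U$ be the posterior law of the input.*

*(a) $I(\mu,V)=\mathbb E D(\nu_U\|\mu)$ and $D(\mu V\|W_xV)=\mathbb E\,\psi(\lambda_x(\nu_U))$.*

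*(b) We have $\lambda_x(\nu)\ge\omega$ and $(\lambda_x(\nu)-1)^2\le2\omega^{-2}D(\nu\|\mu)$. Also $D(W_xV\|W_{x'}V)\le8\omega^{-3}I(\mu,V)$.*

*(c) $S$ is nondecreasing, concave and continuous. It satisfies $S(r)\le8\omega^{-3}r$, and $S(r)=D_{\min}$ for $r\ge H(Y|X)$.*

*(d) For each $r\ge0$ there is a probability vector $(a_{xx'})_{x\ne x'}$ with $\sum a_{xx'}D_{xx'}(\mathcal V)\le S(r)$ whenever $I(\mathcal V)\le r$.*

*Proof.* (a) The first identity is standard. The second holds because $\lambda_x(\nu_u)=W_xV(u)/\mu V(u)$, which has mean one.

(b) The first two claims follow from $\omega\le W_x(y)/\mu(y)\le1/\omega$ and Pinsker's inequality. For the third, bound the divergence by the $\chi^2$-divergence $\mathbb E[(\lambda_x-\lambda_{x'})^2/\lambda_{x'}]$, evaluated at $\nu_U$, and apply the first two.

(c) Choosing between two families with a coin that is included in the output averages $I$ and every $D_{xx'}$. So $S$ is concave. The linear bound follows from (b) and gives continuity at zero. Data processing gives $S\le D_{\min}$, and identity channels attain this value at rate $H(Y|X)$.

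(d) The same mixing shows that the vectors $(D_{xx'}(\mathcal V))$ with $I(\mathcal V)\le r$ form a convex set. This set is disjoint from the open orthant in which every coordinate exceeds $S(r)$. A separating hyperplane has a nonnegative normal, which we normalize to obtain $a$. ∎

The next lemma gives the coupling used in Theorem 1, in the notation of that proof.

**Lemma 3.** *Fix $x$ and $\nu$, and define $\lambda_{x'}=\lambda_{x'}(\nu)$ using $\mu=\mu_x$. There is a channel $B^\nu_x$ that satisfies (5), has $B_x^\nu(x'|y)\le\omega^{-2}N(x'|x)$ for $x'\ne x$, and obeys*
$$\sum_y\nu(y)D\big(B_x^\nu(\cdot|y)\,\|\,B_x(\cdot|y)\big)\le\sum_{x'\neq x}N(x'|x)\psi(\lambda_{x'})+Cf^2D(\nu\|\mu_x).$$

*Proof.* For $x'\ne x$, set $B_x^\nu(x'|y)=B_x(x'|y)/\lambda_{x'}$. These entries are at most $\omega^{-2}N(x'|x)$, so their sum is at most $1/2$. Put the remaining mass on $x$. The definition of $\lambda_{x'}$ gives (5).

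Write each divergence as a sum of terms $u\log(u/v)-u+v$. After averaging over $\nu$, the term for $x'\ne x$ is exactly $N(x'|x)\psi(\lambda_{x'})$. The term for $x$ is at most $(u-v)^2/v$, where $v\ge1/2$ and
$$|u-v|\le \frac{f}{p_0\omega^{2}}\max_{x'}|\lambda_{x'}-1|.$$
Lemma 2(b) completes the proof. ∎

The last lemma supplies the factor $1+\rho$. It does not require that $T$ determine the decoy.

**Lemma 4.** *Let $(\tilde X_j,X_j)$ be i.i.d. pairs on $\mathcal X^2$, related by a channel $N$ with $N(x|x)\ge1-g$ for all $x$. For every finite random variable $T$,*
$$\rho H(\mathbf X|T)+I(\tilde{\mathbf X};T|\mathbf X)\ge n\big[\rho H(X|\tilde X)+H(\tilde X|X)-Cg\big]-(1+2\rho)I(\mathbf X;T|\tilde{\mathbf X}).$$

*Proof.* We first show that every law $p$ and channel $M$ on $\mathcal X$ satisfy
$$H(p)\le(1+\rho)\Big[I(p,M)+\sum_xp(x)D(M_x\|N_x)\Big]+Cg. \tag{13}$$
Put $\sigma=pM$ and $z_x=\big(\sum_{x'}\sqrt{\sigma(x')N(x'|x)}\big)^2$. Jensen's inequality gives $D(M_x\|\sigma)+D(M_x\|N_x)\ge-\log z_x$. Thus $H(p)$, less the first term on the right of (13), is at most
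$$\sum_xp(x)\log\frac{z_x^{1+\rho}}{p(x)}\le\log\sum_xz_x^{1+\rho}.$$

Let $\eta=1-\max_x\sigma(x)$ and $\xi=2\sqrt{\eta g}+g$. By Cauchy–Schwarz, $\sqrt{z_x}\le\sqrt{\sigma(x)}+\sqrt{(1-\sigma(x))g}$. Since $\sigma(x)(1-\sigma(x))\le\eta$, we get $z_x\le\sigma(x)+\xi$. Hence
$$\log\sum_xz_x^{1+\rho}\le\log\big[(1-\eta+\xi)^\rho(1+q\xi)\big]\le-\rho\eta+(\rho+q)\xi\le\Big(\frac{(\rho+q)^2}\rho+\rho+q\Big)g.$$
This proves (13).

Now let $Z_j=(T,X^{j-1},\tilde X^{j-1})$ and $\iota_j=I(X_j;Z_j|\tilde X_j)$. By the chain rule,
$$\begin{aligned}
\rho H(\mathbf X|T)-H(\tilde{\mathbf X}|\mathbf X,T)&=(1+\rho)H(\mathbf X|T)-H(\mathbf X,\tilde{\mathbf X}|T)\\
&\ge\sum_j\big[(1+\rho)H(X_j|Z_j)-H(X_j,\tilde X_j|Z_j)\big]\\
&=\sum_j\big[\rho H(X_j|\tilde X_j,Z_j)+(1+\rho)I(X_j;\tilde X_j|Z_j)-H(\tilde X_j|Z_j)\big]\\
&\ge\sum_j\big[\rho H(X|\tilde X)-(1+2\rho)\iota_j-Cg\big].
\end{aligned}$$
The last step applies (13) given each value of $Z_j$; its divergence term averages to $\iota_j$. Finally,
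$$\sum_j\iota_j\le\sum_j\big[H(X_j|\tilde X_j)-H(X_j|T,X^{j-1},\tilde{\mathbf X})\big]=I(\mathbf X;T|\tilde{\mathbf X}).$$
Adding $H(\tilde{\mathbf X}|\mathbf X)=nH(\tilde X|X)$ to both sides of the preceding chain gives the claim. ∎

## References

[1] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen and M. Médard, "Centralized vs decentralized targeted brute-force attacks: Guessing with side-information," arXiv:2008.12823.

[2] J. L. Massey, "Guessing and entropy," *Proc. IEEE ISIT*, 1994.

[3] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] N. Merhav and A. Cohen, "Universal randomized guessing with application to asynchronous decentralized brute-force attacks," arXiv:1811.04363.

[5] R. Graczyk, A. Lapidoth, N. Merhav and C. Pfister, "Guessing based on compressed side information," arXiv:2106.13341.

[6] N. Weinberger and O. Shayevitz, "Guessing with a bit of help," arXiv:1805.09051.

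[7] T. Berger, Z. Zhang and H. Viswanathan, "The CEO problem," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[8] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," arXiv:1506.07216.

[9] Y. İnan, M. Kayaalp, A. H. Sayed and E. Telatar, "A fundamental limit of distributed hypothesis testing under memoryless quantization," arXiv:2206.12232.

[10] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[11] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[12] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

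[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[14] F. Kanaya and T. S. Han, "The asymptotics of posterior entropy and error probability for Bayesian estimation," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[15] V. A. Rameshwar and N. Weinberger, "Information rates over multi-view channels," arXiv:2405.07264.
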